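# Adaptive Experimentation When Confounding Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

In the confounded pure exploration problem of Zhao, Jun, Fiez and Jain, a service randomizes encouragements and users then choose their own treatments. Known guarantees use only that the encouragement is uncorrelated with the confounder, and they scale as $\Delta^{-2}$ in the gap $\Delta$. With constant treatment effects, randomization gives full independence. We ask what this is worth, and whether users who self-select can be more informative than users who comply.

For instances with densities, we show that the optimal sample complexity is $(T^*+o(1))\log(1/\delta)$, where $1/T^*$ is a max-min mutual information between the encouragement and the residual. One algorithm attains it with a finite-sample guarantee, without any first-stage model or moment assumption. For Gaussian noise we derive three consequences.

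1. Among smooth selection mechanisms with a given compliance matrix, the hardest at small gaps is the unconfounded one.
2. On the motivating instance of Zhao et al., $T^*=\Theta(1/\Delta)$. This is quadratically better than their guarantee, and than any experiment that assigns treatments directly.
3. If a fraction $p$ of encouraged users adopt, and their latent preference has correlation $\kappa$ with the outcome noise, the usual cost $p^{-2}$ falls to $p^{-2/(1+\kappa^2)+o(1)}$.

## 1 Introduction

A service that cannot assign membership levels can still hand out coupons at random and record which level each user takes. Zhao et al. [1] studied how to do this adaptively in order to find the best level. Their algorithms treat the coupon as a linear instrument. The cost is governed by a design value $\rho^*$, which depends only on the gaps and the compliance matrix $\Gamma$. In this account, self-selection dilutes the signal and confounding is a bias to be removed.

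Their model has constant treatment effects, so subtracting the true effect from a user's outcome recovers that user's noise. This noise existed before the coupon was drawn. Its whole distribution is therefore the same under every coupon, whereas a linear instrument compares only its mean. Confounding determines which part of the distribution a wrong guess of the effects will distort. This suggests a question that, to our knowledge, has not been asked:

> *How does the optimal sample complexity depend on the way users self-select? Can an experimenter who cannot assign treatments learn faster than one who can?*

**Contributions.** We determine the optimal sample complexity under independence, including its leading constant (Theorem 1 and Corollary 1). The algorithm's finite-sample bound is nearly linear in a quantized version of this complexity (Theorem 2), so the improvements below also hold at fixed confidence. We then evaluate the complexity for encouragement designs.

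- Its leading term is never worse than that of [1]. At small gaps, $\rho^*$ describes the case of *no* confounding (Theorem 3).
- When the confounder determines the choice, two graphs decide whether a gap costs $\Delta^{-1}$, costs $\Delta^{-2}$, or cannot be resolved. The rate $\Delta^{-2}$ occurs only across a division of the treatments that the experimenter fully controls (Theorem 4).
- With noisy choices, we find the crossover between the two rates. Any fixed nonzero correlation improves the exponent of the adoption rate (Theorem 5).

**Related Works.** Independence is known to help with identification and asymptotic variance [2, 3, 4]. We know of no earlier optimal sample complexity under it, nor of the changes of rate above. Appendix A discusses this literature and the origins of our tools.

### 1.1 General Problem Formulation

There are $K\ge2$ encouragements and a finite set $\mathcal W\subset\mathbb R^d$ with at least two elements. At time $t$ the learner picks $z_t\in[K]$. It observes $(x_t,y_t)\in\mathcal X\times\mathbb R$, where $\mathcal X\subseteq\mathbb R^d$. Given the past and $z_t$, this pair has an unknown law $P_{z_t}$.

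**Assumption 1 (Randomized encouragement).** The law of $\varepsilon=y-x^\top\theta$ under $P_z$ does not depend on $z$.

An *instance* is any pair $(P,\theta)$ satisfying this assumption. The dependence between $x$ and $\varepsilon$ is arbitrary. The learner stops at a time $\tau\ge1$ and outputs $\widehat w\in\mathcal W$.

**Definition 1 ($\delta$-PAC).** An algorithm is $\delta$-PAC if $\mathbb P(\tau<\infty,\ \widehat w\notin\arg\max_w w^\top\theta)\le\delta$ on every instance.

We take $\delta\le1/3$ and write $L=\log(1/\delta)$. Sample complexities refer to instances with a unique maximizer $w^*$.

**Remark 1.** The formal assumptions of [1] are a linear first stage and centered sub-Gaussian noise uncorrelated with $z$. Neither model contains the other. Assumption 1 holds when users arrive i.i.d., effects are constant, and the encouragement acts only through the treatment. Proposition 1 shows that uncorrelatedness alone does not permit the rate $1/\Delta$.

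### 1.2 Encouragement Designs

In an encouragement design, $\mathcal X=\mathcal W=\{e_1,\dots,e_d\}$, which we identify with $[d]$. Let $\Gamma_{zj}=P_z(x=j)$, and let $j^*$ be the best treatment. The gaps are $\Delta_j=\theta_{j^*}-\theta_j$ for $j\ne j^*$, with minimum $\Delta$ and maximum $\Delta_{\max}$. When $\Gamma$ has rank $d$, the complexity measure of [1] is
$$
\rho^*=\inf_\lambda\rho_\lambda,\qquad
\rho_\lambda=\max_{j\ne j^*}\frac{\|e_{j^*}-e_j\|^2_{(\Gamma^\top\mathrm{diag}(\lambda)\Gamma)^{-1}}}{\Delta_j^2}.
$$

**Motivating Example.** In the *location model* of [1, Section 1.2], $\varepsilon\sim\mathcal N(0,\sigma^2)$. A user who receives encouragement $z\in[d]$ takes the level $x\in[d]$ nearest to $z+\varepsilon$.

Each level thus collects an interval of values of $\varepsilon$. Subtracting the true effects from the outcomes makes these intervals tile the line. An error of size $\Delta$ in the effects leaves a hole or an overlap, which differs between encouragements. The error moves means by order $\Delta$, which takes $\Delta^{-2}$ users to notice. A hole of mass $\Delta$ should be visible after only $1/\Delta$ users. Theorem 4 confirms this for a learner that knows nothing about the selection rule or the noise.

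**Notation.** The letter $\lambda$ denotes a probability vector on $[K]$, and $\mathrm{Var}_\lambda(v)$ is the variance of $v_z$ for $z\sim\lambda$. For $N\in\mathbb Z_{\ge0}^K$, let $|N|=\sum_zN_z$. We write $\mathrm{osc}(h)=\max_jh_j-\min_jh_j$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Positive constants $c,C$ may change from line to line.

## 2 Statistics and Inference

### 2.1 Residual Information

Let $Q=(Q_z)$ be laws for $(x,y)$, and draw $z\sim\lambda$ and $(x,y)\sim Q_z$. For a candidate $\vartheta\in\mathbb R^d$, define the mutual informations
$$
I_\lambda(Q,\vartheta)=I(z;\,y-x^\top\vartheta),\qquad
I^{m}_\lambda(Q,\vartheta)=\sup_\pi I\big(z;\,\pi(y-x^\top\vartheta)\big).
$$
Here $\pi$ ranges over partitions of $\mathbb R$ into at most $m$ intervals, and $\pi(r)$ is the cell containing $r$. Both quantities vanish at $(P,\theta)$.

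Let $\mathrm{Alt}(w)=\{\vartheta:\max_{w'\in\mathcal W}(w'-w)^\top\vartheta>0\}$. The evidence for $w$ under an allocation $N$ is
$$
S(Q;w,m,N)=\inf_{\vartheta\in\mathrm{Alt}(w)}\sqrt{|N|\,I^m_{N/|N|}(Q,\vartheta)} .
$$

### 2.2 Confidence Bounds

The first lemma controls the empirical information at the true parameter.

**Lemma 1.** Fix $m$ and $N\neq0$. Let $\widehat P_z$ be the empirical law of $N_z$ fresh samples from $P_z$. For all $u>0$,
$$
\mathbb P\Big(|N|\,I^m_{N/|N|}(\widehat P,\theta)\ge u+Km\log(|N|+1)\Big)\le e^{-u}.
$$

The second lemma shows that one sample predicts the evidence that any other allocation would yield.

**Lemma 2.** Let $B\ge\max(4,K)$. Let $\widehat P_z$ be the empirical law of $n_z\le B$ fresh samples from $P_z$. With probability at least $1-\frac12B^{-2}$,
$$
\big|S(\widehat P;w,m,N)-S(P;w,m,N)\big|\le15\log B\,\sqrt{dm\sum_{z:N_z>0}N_z/n_z}
$$
for all $w$, all $m$, and all $N$ with $1\le|N|\le B$ supported on $\{z:n_z>0\}$.

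The error is additive on the scale of the *square root* of the information. An information of size $\Delta$ is therefore resolved with about $1/\Delta$ samples. Both proofs are in Appendix C.

## 3 Adaptive Experimental Design

Define
$$
\frac1{T^*}=\sup_\lambda\inf_{\vartheta\in\mathrm{Alt}(w^*)}I_\lambda(P,\vartheta),\qquad
\frac1{T_m}=\sup_\lambda\inf_{\vartheta\in\mathrm{Alt}(w^*)}I^m_\lambda(P,\vartheta).
$$
By data processing, $T_2\ge T_3\ge\dots\ge T^*\ge1/\log K$.

### 3.1 Warm-Up: A Lower Bound

**Theorem 1.** Every $\delta$-PAC algorithm satisfies $\mathbb E[\tau]\ge T^*\log\frac1{2.4\delta}$.

The proof is in Appendix B. A learner who knew $P$ would take the smallest allocation for which $S(P;w^*,m,N)$ slightly exceeds $\sqrt L$, and then apply the test of Lemma 1.

### 3.2 Fully Unknown Selection

Algorithm 1 makes the same plan from a pilot sample. It also chooses the resolution $m$ from the data.

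> **Algorithm 1: Pure exploration by residual information**
>
> **Input:** $K,\mathcal W,\delta$.
>
> **Define** $B_k=2^kKL^{1/3}$ and $\zeta_k(m)=15\sqrt{KdmL^{1/3}}\,\log B_k$.
>
> **For** phases $k=1,2,\dots$:
>
> 1. *Pilot.* Sample each encouragement $2^k$ times, obtaining empirical laws $\widetilde P$.
> 2. *Plan.* Consider the triples $(w,m,N)$ with $2\le m\le B_k$, $1\le|N|\le B_k$ and $S(\widetilde P;w,m,N)\ge\sqrt L+3\zeta_k(m)$. Choose one with smallest $|N|$. If there is none, go to the next phase.
> 3. *Test.* Draw $N_z$ fresh samples from each $z$, obtaining $\widehat P$. If $S(\widehat P;w,m,N)\ge\sqrt L+\zeta_k(m)$, stop and output $w$.

**Theorem 2.** Algorithm 1 is $\delta$-PAC. There is an absolute constant $C$ such that, on every instance and for every $m\ge2$,
$$
\mathbb E[\tau]\le T_m\Big(L+C\,Kdm\,L^{2/3}\log^2\big(KdmL(1+T_m)\big)\Big).
$$

**Corollary 1.** Suppose that either $\mathcal X$ is finite and $y$ has a density under every $P_z$, or $(x,y)$ has a density on $\mathbb R^{d+1}$ under every $P_z$. Then $T_m\to T^*$, and Algorithm 1 satisfies
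$$
\lim_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}=T^*.
$$

The proofs are in Appendix D.

## 4 How Self-Selection Changes the Sample Complexity

This section concerns encouragement designs. Its theorems are proved in Appendix E.

### 4.1 Smooth Selection

Write $\Gamma(u)_{zj}=P_z(x=j\mid\varepsilon=u)$, so that $\Gamma=\mathbb E\,\Gamma(\varepsilon)$. There is no confounding when $\Gamma(\cdot)$ is constant. Let
$$
\mathcal H=\{h\in\mathbb R^d:h_j-h_{j^*}>\Delta_j\text{ for some }j\ne j^*\}.
$$

**Theorem 3.** Let $\Gamma$ have rank $d$.

(a) If $\varepsilon$ is $\sigma^2$-sub-Gaussian, then $T^*\le2(\sigma+\Delta_{\max})^2\rho^*$.

(b) Let $\varepsilon\sim\mathcal N(0,1)$. Suppose each function $u\mapsto\sqrt{\phi(u)\Gamma(u)_{zj}}$ has a weak derivative in $L^2(\mathbb R)$. Let $T^*(s)$ be the complexity when the effects are $s\theta$ and $\Gamma(\cdot)$ is unchanged. Then
$$
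\lim_{s\downarrow0}s^2T^*(s)=\frac2{\sup_\lambda\inf_{h\in\mathcal H}J_\lambda(h)}\le2\rho^*,
$$
where
$$
J_\lambda(h)=\mathbb E\,\mathrm{Var}_\lambda\big(\Gamma(\varepsilon)h\big)+\mathbb E\,\mathrm{Var}_\lambda\big(\Gamma'(\varepsilon)h\big).
$$
Equality holds when there is no confounding.

For comparison, take $\sigma=1$. The guarantee of [1] with *known* $\Gamma$ is $(8\|\theta\|_2^2+2)\rho^*L$, up to constants and logarithms. Since $(1+\Delta_{\max})^2\le4\|\theta\|_2^2+2$, our leading term is never worse. Part (b) identifies $\rho^*$ as the worst case over smooth confounders.

### 4.2 Threshold Selection

Now let $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $x=\chi_z(\varepsilon)$. Each $\chi_z:\mathbb R\to[d]$ is a step function with finitely many steps, all of positive length. Define two graphs on the treatments.

- The *switching graph* joins $i$ and $j$ if $\mathbb P(\chi_z(\varepsilon)=i,\ \chi_{z'}(\varepsilon)=j)>0$ for some $z,z'$.
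- The *self-selection graph* joins $i$ and $j$ if $\Gamma_{zi}\Gamma_{zj}>0$ for some $z$.

Let $\alpha_j=1$ if $j$ lies in the component of $j^*$ in the self-selection graph, and $\alpha_j=2$ otherwise.

**Theorem 4.** If the switching graph is disconnected, then $T^*=\infty$. Otherwise there are $c,C$, depending only on $\sigma$ and $(\chi_z)$, such that
$$
c\,\max_{j\ne j^*}(\Delta_j\wedge1)^{-\alpha_j}\le T^*\le T_3\le C\,\max_{j\ne j^*}(\Delta_j\wedge1)^{-\alpha_j}.
$$

The exponent is $2$ exactly when the treatments split into two groups, separating $j$ from $j^*$, such that the encouragement dictates the user's group. No rank condition on $\Gamma$ is needed.

In the location model all entries of $\Gamma$ are positive. Encouragements $1$ and $2$ alone produce every switching edge $\{j,j+1\}$. Theorems 2 and 4 therefore give the following.

**Corollary 2.** In the location model with fixed $d,\sigma$ and $\Delta\le1/2$, we have $T^*=\Theta(1/\Delta)$, and Algorithm 1 satisfies
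$$
\mathbb E[\tau]=O\Big(\frac{L+L^{2/3}\log^2(1/\Delta)}{\Delta}\Big).
$$
The same holds if only encouragements $1$ and $2$ are available.

An experimenter who assigns treatments directly needs $\Omega(\sigma^2\Delta^{-2}L)$ users, even if the noise is known to be Gaussian [5]. So does any method that relies only on mean restrictions, as we prove in Appendix B.

**Proposition 1.** Suppose an algorithm errs with probability at most $\delta$ on all encouragement designs whose noise is centered and $1$-sub-Gaussian under each $z$. Consider any instance with $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma<1$, and $\Delta$ small enough in terms of $\sigma$. Then $\mathbb E[\tau]\ge\frac{\sigma^2}{16\Delta^2}\log\frac1{2.4\delta}$.

### 4.3 Noisy Selection and Rare Adoption

The gains do not require the confounder to determine the choice. Take $K=d=2$ and independent $\varepsilon,\xi\sim\mathcal N(0,1)$. Under encouragement $1$, everyone takes treatment $1$. Under encouragement $2$, a user adopts treatment $2$ if
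$$
\kappa\varepsilon+\nu\xi>a,\qquad \kappa\in[0,1],\quad\nu=\sqrt{1-\kappa^2}.
$$
The adoption rate is $p=\bar\Phi(a)$, and $\rho^*=4/(p\Delta)^2$. Either treatment may be the better one. Negative correlations reduce to this case by negating $y$.

**Theorem 5.** Let $\Delta\le1$.

(a) Fix $\kappa<1$. As $p\to0$, both $T^*$ and $T_2$ equal $p^{-2/(1+\kappa^2)+o(1)}\Delta^{-2}$, uniformly in $\Delta$.

(b) For $p=1/2$, both $T^*$ and $T_3$ are within absolute constant factors of $\Delta^{-1}+\nu\Delta^{-2}$.

For example, correlation $1/2$ replaces $p^{-2}$ by $p^{-1.6+o(1)}$. By (b), an encouragement that half the users ignore beats direct assignment by an arbitrarily large factor when $\nu$ and $\Delta$ are small.

## 5 Conclusion

With randomized encouragements and constant effects, the cost of finding the best treatment is set by the information that the residual carries about the encouragement. The compliance matrix captures only part of this information. The rest can change the exponents of both the gap and the adoption rate.

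Three limitations remain. Correctness relies on Assumption 1, which can fail when effects vary across users. The second-order term of Theorem 2 has a factor $Kdm$, so at moderate $\delta$ and weak confounding the bound can exceed that of [1]. Finally, a direct implementation of the planning step takes time exponential in $K$ and $d$.

# Appendix

## A Related Works

**Bandits with instruments.** Zhao et al. [1] build on transductive linear bandits [6]. Their lower bound concerns one non-adaptive estimator, and they leave an information-theoretic bound open. Theorem 1 and Corollary 1 give a tight one under Assumption 1. Kallus [7] studies regret under noncompliance. Della Penna [8] identifies the best treatment at rate $\Delta^{-2}$ after certifying that $\Gamma$ is invertible. Oprescu et al. [9] design efficient root-$n$ adaptive experiments for an average effect with a binary instrument. These methods rely on mean restrictions, and so tolerate forms of heterogeneity that we exclude.

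**Independent instruments.** Inverting a randomization test applied to residuals is an established idea [2]. Poirier [3] studies regular efficient estimation under independence, and the local information in Theorem 3(b) is of that kind. Saengkyongam et al. [4] minimize a dependence measure between instrument and residual and prove consistency. They also explain, with earlier references, that a binary instrument can identify several parameters. We claim no novelty for that phenomenon. Our additions are the optimal adaptive complexity, its finite-sample attainment, and the rates in Theorems 4 and 5.

**Tools.** Mutual information is the optimal growth rate for testing independence against a simple alternative under known randomization [10]. The max-min form of $T^*$ follows [11]. Tests that maximize over interval partitions appear in [12]. Lemma 3 below is a Lipschitz form of the familiar comparison between Kullback–Leibler and Hellinger divergences under a bounded likelihood ratio.

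Density jumps are known to give $n^{-1}$ estimation rates in parametric models [13]. Here the selection rule and the noise law are unknown, and correctness is required over a nonparametric class. The model of Section 4.3 is a Gaussian selection model in the tradition of [15]. Its tail calculation resembles those used in sparse mixture detection [14].

## B Proofs of the lower bounds

We use the change-of-measure inequality [5, 16]. Let $N_z(\tau)$ count the pulls of $z$, and suppose $\mathbb E_P[\tau]<\infty$. For any laws $Q$ and any event $\mathcal E\subseteq\{\tau<\infty\}$ determined at time $\tau$,
$$
\sum_z\mathbb E_P[N_z(\tau)]\,\mathrm{KL}(P_z\|Q_z)\ge\mathrm{kl}\big(\mathbb P_P(\mathcal E),\mathbb P_Q(\mathcal E)\big),\tag{1}
$$
where $\mathrm{kl}$ is the binary divergence. Take $\mathcal E=\{\tau<\infty,\widehat w=w^*\}$. If $w^*$ is suboptimal in an admissible model with laws $Q$, the right side is at least $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$.

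### B.1 Proof of Theorem 1

Assume $\mathbb E[\tau]<\infty$, and set $\lambda_z=\mathbb E[N_z(\tau)]/\mathbb E[\tau]$. Fix $\vartheta\in\mathrm{Alt}(w^*)$. Let $R_z$ be the law of $r=y-x^\top\vartheta$ under $P_z$, and let $\bar R=\sum_z\lambda_zR_z$.

Define $Q_z$ as follows. Draw $r\sim\bar R$, draw $x$ from a version of $P_z(x\in\cdot\mid r)$, and set $y=r+x^\top\vartheta$. Then $(Q,\vartheta)$ satisfies Assumption 1. By the chain rule, $\mathrm{KL}(P_z\|Q_z)=\mathrm{KL}(R_z\|\bar R)$. The left side of (1) therefore equals $\mathbb E[\tau]\,I_\lambda(P,\vartheta)$. Take the infimum over $\vartheta$. ∎

### B.2 Proof of Proposition 1

Choose $j$ with $\Delta_j=\Delta$ and let $h=2\Delta e_j$. Define
$$
\frac{dQ_z}{dP_z}=1+\gamma_z\,\mathrm{sign}(\varepsilon),\qquad
\gamma_z=\frac{(\Gamma h)_z}{\mathbb E|\varepsilon|-\mathbb E_{P_z}[\mathrm{sign}(\varepsilon)h_x]}.
$$
For $\Delta\le\sigma/8$ the denominator is at least $\sigma/2$, so $|\gamma_z|\le4\Delta/\sigma\le1/2$. For the effects $\theta+h$, the noise is $r=\varepsilon-h_x$. It is centered under every $Q_z$ by the choice of $\gamma_z$.

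Let $M(t)=\mathbb E_{Q_z}e^{tr}$. For $|t|\ge1$ and small $\Delta$,
$$
M(t)\le(1+4\Delta/\sigma)\,e^{\sigma^2t^2/2+2\Delta|t|}\le e^{t^2/2}.
$$
On $[-1,1]$, $M''$ converges to $(e^{\sigma^2t^2/2})''<(e^{t^2/2})''$ as $\Delta\to0$, uniformly in $t$ and in the selection rule. Since $M(0)=1$ and $M'(0)=0$, the bound $M(t)\le e^{t^2/2}$ holds there too. Thus $r$ is $1$-sub-Gaussian.

Finally, $\mathrm{KL}(P_z\|Q_z)=-\frac12\log(1-\gamma_z^2)\le16\Delta^2/\sigma^2$. Apply (1). ∎

## C Proofs of the confidence bounds

### C.1 Proof of Lemma 1

Let $n=|N|$. The $n$ residuals at $\theta$ are i.i.d. Sort them, breaking ties at random. The resulting sequence of encouragement labels is uniform over its $\binom nN$ arrangements, where $\binom nN$ is the multinomial coefficient.

A partition cuts this sequence into $m$ consecutive, possibly empty, blocks. It thus produces a $K\times m$ table $(n_{zi})$ with row sums $N$. There are at most $(n+1)^{K(m-1)}$ such tables.

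Let $H$ denote entropy. We use the standard bounds $(n+1)^{-K}e^{nH(N/n)}\le\binom nN\le e^{nH(N/n)}$. A given table fixes the block lengths $n_i$, so the probability that it is produced is at most
$$
\frac{\prod_i\binom{n_i}{n_{\cdot i}}}{\binom nN}\le(n+1)^K\exp\Big(\sum_in_iH(n_{\cdot i}/n_i)-nH(N/n)\Big).
$$
The exponent is $-n$ times the mutual information of the table. Sum over the tables that reach the stated threshold. ∎

### C.2 A Lipschitz property

For $\lambda$ with positive entries and $g\in\mathbb R_{\ge0}^K$, define $\psi(g)\ge0$ by
$$
\psi(g)^2=\sum_z\lambda_zg_z^2\log\frac{g_z^2}{\sum_{z'}\lambda_{z'}g_{z'}^2}.
$$
If an observation has density $r_z$ given $z$, its mutual information with $z\sim\lambda$ is $\int\psi\big((\sqrt{r_z})_z\big)^2$. For a discrete observation the integral is a sum.

**Lemma 3.** With $\lambda_{\min}=\min_z\lambda_z$,
$$
|\psi(g)-\psi(\tilde g)|^2\le\big(2+\log(1/\lambda_{\min})\big)\sum_z\lambda_z(g_z-\tilde g_z)^2 .
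$$

*Proof.* For $u\ge0$,
$$
u\log^2u\le(2+\log^+u)(u\log u-u+1).\tag{2}
$$
On $(0,1]$, the right side minus the left has derivative $-\log^2u$ and vanishes at $1$. For $u\ge1$ that difference is $(u+1)\log u-2(u-1)\ge0$.

Put $u_z=g_z^2/\sum_{z'}\lambda_{z'}g_{z'}^2\le1/\lambda_{\min}$. Wherever $\psi>0$, it is continuously differentiable, with gradient $(g_z\log u_z)_z/\psi(g)$ in $L^2(\lambda)$. By (2), the squared norm of this gradient is
$$
\frac{\sum_z\lambda_zu_z\log^2u_z}{\sum_z\lambda_z(u_z\log u_z-u_z+1)}\le2+\log(1/\lambda_{\min}).
$$
Since $\psi$ is continuous, integrating over the parts of a segment where $\psi>0$ proves the claim. ∎

### C.3 Proof of Lemma 2

We use the relative deviation inequalities of Vapnik and Chervonenkis [17, Theorem 5.1]. Let a class of sets have growth function $\mathbb S$, and let $\mu_n$ be the empirical law of $n$ samples from $\mu$. With probability at least $1-2\beta$, every set $A$ in the class satisfies
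$$
\frac{|\mu_n(A)-\mu(A)|}{\sqrt{\max(\mu_n(A),\mu(A))}}\le2\sqrt{\frac{\log\mathbb S(2n)+\log(4/\beta)}n}.
$$
The left side is at least $|\sqrt{\mu_n(A)}-\sqrt{\mu(A)}|$.

Apply this to the slabs $\{(x,y):y-x^\top\vartheta\in U\}$, where $U$ is an interval. Each is an intersection of at most two half-spaces in $\mathbb R^{d+1}$, so $\mathbb S(2n)\le(2n+1)^{2d+4}$. Take $\beta=1/(4KB^2)$. Then $\log(2n_z+1)\le2\log B$ and $\log(4/\beta)\le5\log B$. With probability at least $1-\frac12B^{-2}$, all sampled $z$ and all slabs satisfy
$$
n_z\Big(\sqrt{\widehat P_z(A)}-\sqrt{P_z(A)}\Big)^2\le68\,d\log B.
$$

Fix $\vartheta$, $\pi$ and $N$. Let $\lambda=N/|N|$, restricted to its support, so that $2+\log(1/\lambda_{\min})\le3\log B$. Let $\widehat I$ and $I$ be the empirical and true informations for this partition. Lemma 3 and the triangle inequality over the at most $m$ cells give
$$
|N|\Big(\sqrt{\widehat I}-\sqrt I\Big)^2\le204\,dm\log^2B\sum_{z:N_z>0}N_z/n_z .
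$$
The bound on the difference of square roots survives the supremum over $\pi$ and the infimum over $\vartheta$. ∎

## D Proofs of sample complexity

### D.1 Proof of Theorem 2

**Part 1: correctness.** Condition on the past and the pilot of phase $k$, which fix $(w,m,N)$. If $w$ is suboptimal, then $\theta\in\mathrm{Alt}(w)$. Stopping then requires
$$
|N|\,I^m_{N/|N|}(\widehat P,\theta)\ge L+\zeta_k(m)^2\ge L+k+Km\log(|N|+1).
$$
By Lemma 1 this has probability at most $\delta e^{-k}$. These probabilities sum to less than $\delta$.

**Part 2: sample complexity.** Call phase $k$ *bad* if it is reached and the conclusion of Lemma 2, with $B=B_k$, fails for its pilot or its test. This has probability at most $B_k^{-2}$. Other reached phases are *good*.

The sum $\sum_zN_z/n_z$ is at most $KL^{1/3}$ for the pilot and at most $K$ for the test. In a good phase, both statistics are therefore within $\zeta_k(m)$ of $S(P;w,m,N)$. In particular, a good phase that runs a test stops.

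Fix $m$ with $T:=T_m<\infty$. Write $\zeta_k=\zeta_k(m)$ and
$$
t_k=T(\sqrt L+5\zeta_k)^2+K.
$$
Since $T\ge1/\log K$, we have $K\le T\zeta_k^2$, $t_k\ge\max(m,100)$ and $t_1>B_1$. Let $k^*\ge2$ be the first phase with $t_k\le B_k$. This inequality persists afterwards, because
$$
t_{k+1}/t_k\le\big(\log(2B_k)/\log B_k\big)^2\le2\quad\text{when }B_k\ge100.
$$

For $k\ge k^*$, choose $\lambda$ close enough to optimal in the definition of $T_m$, and set $N_z=\lceil\lambda_zT(\sqrt L+5\zeta_k)^2\rceil$. For fixed cell laws $p_z$, the total information equals $\min_q\sum_zN_z\mathrm{KL}(p_z\|q)$, which is nondecreasing in $N$. Hence
$$
|N|\le t_k,\qquad S(P;w^*,m,N)\ge\sqrt L+4\zeta_k .
$$
So a good phase $k\ge k^*$ has a feasible plan of size at most $t_k$, and it stops.

By minimality of $k^*$,
$$
B_{k^*}\le2t_{k^*}\le C\,TKdmL\log^2B_{k^*}.
$$
Thus $\log B_{k^*}\le C\ell$, where $\ell=\log(KdmL(1+T))$. It follows that
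$$
t_{k^*}\le T(\sqrt L+6\zeta_{k^*})^2\le T\big(L+CKdmL^{2/3}\ell^2\big).\tag{3}
$$

The samples fall into three groups.

1. Pilots up to phase $k^*$ use at most $2B_{k^*}L^{-1/3}\le4t_{k^*}L^{-1/3}$ samples.
2. At most one good phase $k\le k^*$ runs a test. That test has size at most $t_{k^*}$, since $B_k<t_k\le t_{k^*}$ for $k<k^*$.
3. A test in a bad phase $k$ uses at most $B_k$ samples. A phase $k+1>k^*$ is reached only if phase $k$ is bad, and it uses at most $4B_k$ samples. The expected total is at most $\sum_k5B_k^{-1}\le3$.

Adding these and using (3) proves the theorem. ∎

### D.2 Proof of Corollary 1

Write $I(R)$ for the mutual information between $z\sim\lambda$ and a draw from $R_z$. Suppose $R_z=(1-\gamma)A_z+\gamma D_z$ for probability laws $A_z,D_z$, with $\gamma\le1/2$. Then
$$
(1-\gamma)I(A)-H(\gamma)\le I(R)\le(1-\gamma)I(A)+\gamma\log K,\tag{4}
$$
where $H(\gamma)$ is the binary entropy. Indeed, revealing the mixture component gives information $(1-\gamma)I(A)+\gamma I(D)$, and adds between $0$ and $H(\gamma)$.

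Two families within total variation $\gamma$ at every $z$ admit such decompositions with a common $A$. Their informations therefore differ by at most $\gamma\log K+H(\gamma)$.

We claim that for each $\gamma$ there is an $m$ with the following property. For every $\vartheta$, the $K$ residual laws are within $\gamma$ of step densities on a common partition into at most $m$ intervals.

- If $\mathcal X$ is finite, approximate each sub-density of $y$ on $\{x=x_0\}$ under $P_z$ by a nonnegative step function of equal mass. Changing $\vartheta$ only translates these finitely many functions.
- If $(x,y)$ has a density, the residual is a multiple of its projection on a unit vector. Rotations act continuously on $L^1(\mathbb R^{d+1})$, and marginalization is a contraction. The $K$-tuples of projected densities thus form a compact subset of $L^1(\mathbb R)^K$. Approximate the members of a finite net by step densities.

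Quantizing step densities by their own partition loses no information. Hence $0\le I_\lambda-I^m_\lambda\le2(\gamma\log K+H(\gamma))$, uniformly in $\lambda$ and $\vartheta$. So $T_m\to T^*$. Let $\delta\to0$ and then $m\to\infty$ in Theorem 2, and compare with Theorem 1. ∎

## E Proofs for encouragement designs

Write $\vartheta=\theta+h$, so that the alternatives are $h\in\mathcal H$. Let $f_{zj}$ be the sub-density of $\varepsilon$ on $\{x=j\}$ under $P_z$, when it exists. The residual $\varepsilon-h_x$ has law $R_z$, with density
$$
r_z(u)=\sum_jf_{zj}(u+h_j).
$$
We abbreviate $I_\lambda(h)=I_\lambda(P,\theta+h)$, and write $I^m(h)$ for the quantized information under uniform $\lambda$. Adding a constant to $h$ changes neither.

Kullback–Leibler divergence dominates the squared distance between root densities. So for every interval $U$ and all $z,z'$,
$$
I^3(h)\ge\frac1{2K}\Big(\sqrt{R_z(U)}-\sqrt{R_{z'}(U)}\Big)^2.\tag{5}
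$$
For a half-line $U$, the same bound holds for $I^2(h)$. In the other direction, $I_\lambda(h)\le\max_z\mathrm{KL}(R_z\|R)$ for any law $R$.

### E.1 Proof of Theorem 3

Let $\lambda$ have positive entries, and put $V=\mathrm{Var}_\lambda(\Gamma h)$. Since $\Gamma\mathbf 1=\mathbf 1$, the variance $V$ is the minimum of $\|h+b\mathbf 1\|^2_{\Gamma^\top\mathrm{diag}(\lambda)\Gamma}$ over $b\in\mathbb R$. The Cauchy–Schwarz inequality and its equality case give
$$
|h_j-h_{j^*}|\le\Delta_j\sqrt{\rho_\lambda V},\qquad\inf_{h\in\mathcal H}\mathrm{Var}_\lambda(\Gamma h)=1/\rho_\lambda.\tag{6}
$$

**(a)** By Hoeffding's lemma and Hölder's inequality, the mixture $\bar R=\sum_z\lambda_zR_z$ is $(\sigma+\mathrm{osc}(h)/2)^2$-sub-Gaussian about its mean. Apply the Donsker–Varadhan formula with linear test functions to each $\mathrm{KL}(R_z\|\bar R)$. This gives
$$
I_\lambda(h)\ge\frac{V}{2(\sigma+\mathrm{osc}(h)/2)^2}.\tag{7}
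$$
For $h\in\mathcal H$, (6) gives $\rho_\lambda V\ge1$ and $\mathrm{osc}(h)\le2\Delta_{\max}\sqrt{\rho_\lambda V}$. The right side of (7) is thus at least $1/(2(\sigma+\Delta_{\max})^2\rho_\lambda)$. Optimize over $\lambda$.

**(b)** *Step 1: local expansion.* Let $h^s\to h$ as $s\downarrow0$. Put $v_{zj}=\sqrt{f_{zj}}$ and $\dot v_{zj}=h_jv_{zj}'$. In $L^2(\mathbb R)$,
$$
v_{zj}(\cdot+sh^s_j)=v_{zj}+s\dot v_{zj}+o(s).
$$
By Lemma 3, $\Psi(v)=\psi((\|v_z\|_2)_z)$ is Lipschitz. Hence
$$
\sqrt{I_\lambda(sh^s)}=\|\Psi(v+s\dot v)\|_{L^2}+o(s).
$$

We have $\Psi(v(u))=0$, because $\|v_z(u)\|_2^2=\phi(u)$ for every $z$. So $\Psi(v+s\dot v)/s\le C\|\dot v\|_2$ pointwise. With $g_z(u)=(\Gamma(u)h)_z$, for almost every $u$,
$$
\|v_z+s\dot v_z\|_2^2=\phi+s(\phi g_z)'+O(s^2).
$$
A Taylor expansion and dominated convergence yield
$$
\frac{I_\lambda(sh^s)}{s^2}\to\int\frac{\mathrm{Var}_\lambda((\phi g)')}{2\phi}
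=\frac12\,\mathbb E\,\mathrm{Var}_\lambda\big(g'(\varepsilon)-\varepsilon g(\varepsilon)\big).
$$
For bounded $q$ with $q'\in L^2(\phi)$, Gaussian integration by parts gives $\mathbb E(q'-\varepsilon q)^2=\mathbb E(q')^2+\mathbb Eq^2$. Apply this to each $g_z-\sum_{z'}\lambda_{z'}g_{z'}$. The limit equals $J_\lambda(h)/2$.

*Step 2: the infimum.* Let $F_s(\lambda)=\inf_{\mathcal H}I_\lambda(sh)/s^2$ and $F(\lambda)=\frac12\inf_{\mathcal H}J_\lambda(h)$. Step 1 gives $\limsup F_s(\lambda)\le F(\lambda)$. By (6) and (7), near-minimizers normalized by $h_{j^*}=0$ stay bounded as $s\downarrow0$. Apply Step 1 along convergent subsequences. Since $J_\lambda$ is continuous, $F_s(\lambda)\to F(\lambda)$.

*Step 3: the supremum.* The functions $F_s$ and $F$ are concave and nonnegative. Their convergence is therefore uniform on compact subsets of the open simplex. Mixing any $\lambda$ with the uniform vector, with weight $\gamma$, retains at least a fraction $1-\gamma$ of each function's value. Hence $\sup F_s\to\sup F$.

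Finally, Jensen's inequality gives $J_\lambda(h)\ge\mathrm{Var}_\lambda(\Gamma h)$, with equality when $\Gamma(\cdot)$ is constant. Conclude by (6). ∎

### E.2 Proof of Theorem 4

Let $f$ be the $\mathcal N(0,\sigma^2)$ density.

**Disconnected switching graph.** Let $A$ be a component not containing $j^*$. Almost surely, $\mathbf 1\{\chi_z(\varepsilon)\in A\}$ does not depend on $z$. A large multiple of $\mathbf 1_A$ thus lies in $\mathcal H$ and has zero information for every $\lambda$.

From now on the switching graph is connected.

**Lower bound on $T^*$.** Since $T^*\ge1/\log K$, it suffices to treat small $\Delta_j$. Take $h=2\Delta_je_j$. Each $f_{zj}$ has bounded variation, so $\|r_z-f\|_1\le C\Delta_j$. The laws $R_z$ therefore share a common part of mass at least $1-C\Delta_j$. By (4), $I_\lambda(h)\le C\Delta_j$.

If $\alpha_j=2$, take instead $h=2\Delta_j\mathbf 1_A$, where $A$ is the self-selection component of $j$. Each $R_z$ is then $\mathcal N(0,\sigma^2)$ or $\mathcal N(-2\Delta_j,\sigma^2)$. So $I_\lambda(h)\le2\Delta_j^2/\sigma^2$.

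**Upper bound on $T_3$.** Let $b_1<\dots<b_q$, with $q\ge1$, include all breakpoints of all the $\chi_z$. They cut the line into cells $0,\dots,q$. Let $H_{zl}$ be the value of $h_{\chi_z(\cdot)}$ on cell $l$, and put
$$
\omega=\mathrm{osc}(h),\qquad D=\max_{z,l}|H_{zl}-H_{z,l-1}|.
$$
We will show that, for all $h$,
$$
I^3(h)\ge c\min\{1,\max(D,\omega^2)\}.\tag{8}
$$
This suffices. If $h_j-h_{j^*}>\Delta_j$, then $\omega>\Delta_j$. If also $\alpha_j=1$, then $D\ge\Delta_j/(dq)$, because $h$ changes by at most $qD$ along each self-selection edge.

In Steps 1–3, assume $\omega\le\omega_0$ for a small constant $\omega_0$, and normalize $h_{j^*}=0$.

*Step 1: holes and overlaps cannot coincide for all encouragements.* On the window $|u-b_l|\le\omega$,
$$
r_z(u)=\big(f(b_l)+O(\omega)\big)\mu_{zl}(u),\qquad
\mu_{zl}(u)=\mathbf 1\{u<b_l-H_{z,l-1}\}+\mathbf 1\{u>b_l-H_{zl}\}.
$$
Almost everywhere, $\mu_{zl}-1$ is a signed indicator of the interval between $b_l-H_{z,l-1}$ and $b_l-H_{zl}$. Its integral is the jump $H_{zl}-H_{z,l-1}$. Let
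$$
E=\max_{z,z',l}\|\mu_{zl}-\mu_{z'l}\|_1 .
$$
We claim that $D\le2d(q+1)E$.

This is clear if $D\le E$. Otherwise, fix $(z,l)$ whose jump exceeds $E$ in absolute value. For any $z'$, the two signed intervals at $b_l$ must overlap and have the same sign, since their $L^1$ distance would otherwise exceed $E$. Their endpoints therefore differ by at most $E$. In particular $|H_{zl}-H_{z'l}|\le E$.

At every breakpoint, the jumps for $z$ and $z'$ differ by at most $E$. Hence $|H_{zl'}-H_{z'l'}|\le(q+1)E$ on every cell $l'$. So $h$ changes by at most $2(q+1)E$ along each switching edge. Connectivity gives $D\le\omega\le2d(q+1)E$.

*Step 2: the linear bound.* Take $z,z',l$ attaining $E$. The functions $\mu_{zl}$ and $\mu_{z'l}$ differ on at most three intervals on which both are constant, and they differ by at most $2$. So they take distinct constant values in $\{0,1,2\}$ on an interval $U$ of length at least $E/6$. For small $\omega_0$, (5) gives $I^3(h)\ge c|U|\ge cD$.

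*Step 3: the quadratic bound.* If $D\ge\omega/(4q)$, Step 2 already gives $I^3(h)\ge c\omega^2$.

Otherwise each sequence $(H_{zl})_l$ oscillates by at most $\omega/4$. Every treatment is chosen under some encouragement, by connectivity. So there are $z,z'$ with
$$
H_{zl}\ge\max h-\omega/4,\qquad H_{z'l}\le\min h+\omega/4\qquad\text{for all }l.
$$
Then $R_z((-\infty,0])-R_{z'}((-\infty,0])\ge c\omega$, and (5) gives $I^3(h)\ge c\omega^2$.

*Step 4: distant alternatives.* It remains to show that $I^3$ is bounded away from zero on $\{\mathrm{osc}(h)\ge\omega_0\}$. Suppose $I^3(h^n)\to0$ along a sequence in this set. Passing to a subsequence, there is a fixed switching edge $\{i,j\}$ with $|h^n_i-h^n_j|\ge\omega_0/d$. Normalize $h^n_i=0$, and pass to a further subsequence with $h^n\to h\in[-\infty,\infty]^d$. Then $h_i=0\ne h_j$.

By (5), the probabilities that different encouragements give to any bounded interval have the same limit. So the functions
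$$
u\mapsto\sum_af(u+a)\,\mathbf 1\{h_{\chi_z(u+a)}=a\}
$$
agree almost everywhere for all $z$. Here $a$ runs over the distinct finite entries of $h$.

The indicators are constant between finitely many breakpoints. Distinct translates of $f$ are linearly independent on every open interval, since $f(u+a)/f(u)$ is a nonzero multiple of $e^{-au/\sigma^2}$. The coefficient for $a=0$, namely $\mathbf 1\{h_{\chi_z(u)}=0\}$, is therefore the same for all $z$ almost everywhere. This contradicts the existence of the edge $\{i,j\}$, and proves (8). ∎

### E.3 Proof of Theorem 5

Normalize $h_1=0$ and write $h$ for $h_2$. The alternatives are the $h$ of one fixed sign with $|h|>\Delta$. Among adopters, $\varepsilon$ has sub-density
$$
g(u)=\phi(u)\,\bar\Phi\big((a-\kappa u)/\nu\big),
$$
where the last factor is $\mathbf 1\{u>a\}$ if $\nu=0$. Thus $r_1=\phi$ and $r_2=\phi+g(\cdot+h)-g$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives
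$$
I_\lambda(h)\le\int\frac{(g(u+h)-g(u))^2}{\phi(u)}\,du.\tag{9}
$$
Also, for every $t$,
$$
R_1((t,\infty))-R_2((t,\infty))=\int_t^{t+h}g.\tag{10}
$$

**(a)** Let $a\ge1$. Constants may depend on $\kappa$. The function
$$
G(u)=u^2/2+(a-\kappa u)_+^2/\nu^2
$$
is $1$-strongly convex. Its minimizer is $u_0=2\kappa a/(1+\kappa^2)$, and $G(u_0)=a^2/(1+\kappa^2)$.

For $|v|\le2$, differentiating $g$ gives
$$
g'(u)^2/\phi(u-v)\le C(1+|u|)^2e^{2|u|-G(u)}.
$$
Use (9) with $|h|=2\Delta$, the Cauchy–Schwarz inequality, and $G(u)\ge G(u_0)+(u-u_0)^2/2$. This yields
$$
1/T^*\le\Delta^2e^{-G(u_0)+O(a)}.
$$

Conversely, let $U=(u_0,\infty)$ and $D=\Delta\min_{|u-u_0|\le1}g(u)$. By (10), $|R_1(U)-R_2(U)|\ge D$ for every $|h|>\Delta$. Moreover $R_1(U)+D\le\bar\Phi(u_0)+\phi(u_0)\le e^{-u_0^2/2}$. By (5) and the Gaussian tail estimate,
$$
I^2(h)\ge\frac{D^2}{16(R_1(U)+D)}\ge\Delta^2e^{-G(u_0)-O(a)}.
$$
Since $\log p=-a^2/2+O(a)$, both bounds equal $\Delta^2p^{2/(1+\kappa^2)+o(1)}$.

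**(b)** Now $g(u)=\phi(u)\Phi(\kappa u/\nu)$. Put $\omega=\max(\nu,|h|)$. For $|h|\le2$,
$$
|g(u+h)-g(u)|\le C|h|e^{3|u|}\phi(u)+\phi(u)\,\big|\Phi(\kappa(u+h)/\nu)-\Phi(\kappa u/\nu)\big|.
$$
The last absolute difference has integral at most $|h|$ and supremum at most $|h|/\omega$. So (9) gives $I_\lambda(h)\le Ch^2/\omega$. Taking $|h|=2\Delta$ shows $T^*\ge c\max(\nu,\Delta)/\Delta^2$.

For the converse, it suffices to show $I^3(h)\ge c\min(1,h^2/\omega)$ for all $h\neq0$, because the right side is nondecreasing in $|h|$. Equations (5) and (10) with $t=1$ give $I^3(h)\ge c\min(1,h^2)$. This proves the claim when $\omega$ exceeds any fixed constant $\omega_0$.

For $\omega\le\omega_0$, take $U=[-\omega,\omega]$. Then
$$
R_2(U)-R_1(U)=\int_0^h\big(g(v+\omega)-g(v-\omega)\big)\,dv .
$$
For $|v|<\omega$, the interval $(v-\omega,v+\omega)$ contains $0$ and extends at least $\omega\ge\nu$ to one side of it. Across this interval, $\Phi(\kappa\,\cdot/\nu)$ increases by at least $\Phi(\kappa)-1/2$, while $\phi=\phi(0)+O(\omega)$. For small $\omega_0$ we have $\kappa\ge1/2$, so the integrand is at least $c$. Thus $|R_2(U)-R_1(U)|\ge c|h|$, while both probabilities are at most $C\omega$. By (5), $I^3(h)\ge ch^2/\omega$. ∎
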